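# The Exact Posterior Error in Nonparametric Bayesian Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Coram's prior for binary regression cuts the unit interval at a random number of random points and gives each piece a uniform success probability. Its posterior is known to be consistent. This paper determines the size of its error. An almost sure rate of contraction is obtained for every measurable regression function $f_0$, with no condition on the tail of the hierarchy prior unless $f_0\equiv\frac12$. The main theorem covers every measurable $f_0$ that stays away from 0 and 1 and is not a step function, and every hierarchy prior with infinite support. It shows that the log marginal likelihood ratio is asymptotic to $-\Lambda(n)$ for an explicit nonrandom function $\Lambda$. It also places the Kullback–Leibler error of a (clipped) posterior draw, to leading order, between the difference quotients of $\Lambda$ on either side of $n$. The two bounds agree when $\Lambda$ is regularly varying. For functions of bounded variation the constants are evaluated. A Poisson hierarchy prior has $2^{1/3}$ times the $L^2$ error of a geometric one, and no hierarchy prior improves on the geometric Kullback–Leibler constant at all large sample sizes.

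## 1 Introduction

In binary regression one observes independent pairs $Z_i=(X_i,Y_i)$. Here $X_i$ is uniform on $[0,1]$ and, given $X_i=x$, the label $Y_i$ is Bernoulli$(f_0(x))$. The measurable function $f_0:[0,1]\to[0,1]$ is unknown. A consistency theorem says that the posterior eventually enters each neighborhood of $f_0$. It does not say how far from $f_0$ the posterior is, so it cannot compare two consistent priors. This paper answers that question for the prior of Coram [4].

### 1.1 The Prior

Fix a *hierarchy prior* $\kappa$ on the positive integers. Throughout, $\kappa$ has infinite support. To draw $f$ from the prior $\pi$, draw $K$ from $\kappa$, cut $[0,1]$ at $K-1$ independent uniform split points, and give the $K$ cells independent uniform heights in $[0,1]$. Write $\pi_n$ for the posterior after $n$ observations and $\hat f_n$ for its mean.

### 1.2 Sample Results

Let $\mathrm{kl}(p,s)$ be the Kullback–Leibler discrepancy between the Bernoulli$(p)$ and Bernoulli$(s)$ laws, and put
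$$
D(f)=\int_0^1\mathrm{kl}(f_0(x),f(x))\,dx,\qquad \Lambda(t)=-\log\int e^{-tD(f)}\,\pi(df).
$$
The function $\Lambda$ does not involve the data. Suppose that $b\le f_0\le 1-b$ with $b>0$, and let $[f]$ denote $f$ clipped to $[b,1-b]$. If $\Lambda$ is regularly varying with index $\alpha>0$, Theorem 2 gives
$$
D([f])\sim\alpha\,\Lambda(n)/n
$$
for a posterior draw $f$, and likewise for $\hat f_n$. No smoothness of $f_0$ is assumed.

For an example, take the test function of [4]. It equals $0.6$ on $[0,\frac16)$, $0.4$ on $[\frac16,\frac12]$, and $(1+e^{8x-6})^{-1}$ on $(\frac12,1]$. Under any geometric $\kappa$, Theorem 3 shows that a posterior draw has asymptotically about $0.72\,(n/\log n)^{1/3}$ pieces and $L^2$ error about $0.22\,(\log n/n)^{1/3}$.

### 1.3 Outline

Section 2 reviews earlier work. Section 3 proves the general upper bound. Section 4 proves the main theorem. Section 5 evaluates the constants under bounded variation, and Section 6 discusses the choice of $\kappa$.

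## 2 Literature

### 2.1 Theoretical Results

Coram [4] proved almost sure Hellinger consistency at every measurable $f_0$ when $\kappa$ has full support and $\kappa([j,\infty))\le e^{-\beta j\log j}$ for some $\beta>0$ and all large $j$. His proof applies the theorem of Barron, Schervish and Wasserman [2].

The closest later work is that of Coram and Lalley [5]. They proved consistency in probability for every $\kappa$ with infinite support and every $f_0\not\equiv\frac12$, and indicated that their argument extends to almost sure convergence. The same exceptional function appears in Diaconis and Freedman [6]. Neither [4] nor [5] gives a rate, although [5] suggests that long tails speed up concentration at smooth $f_0$.

General upper bounds on rates come from tests and prior mass, as in Ghosal, Ghosh and van der Vaart [10]. The transform $\Lambda$ is also known. Zhang [19] uses $\Lambda(n)/n$, the Bayesian resolvability, in upper bounds. Haussler and Opper [13] bound cumulative risk by transforms of this type, with different discrepancies on the two sides.

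### 2.2 Related Bayesian Work

Upper bounds containing logarithmic factors are known for several histogram and tree priors [14, 16, 17]. For density histograms with equal bins, Hall and Hannan [12] and Yu and Speed [18] obtained precise asymptotics for choosing the number of bins by marginal likelihood or code length. Rousseau and Szabó [15] showed that sieve priors balance bias against a penalty of order $\log n$ per parameter, so that bias can dominate. In these last three papers the model of each dimension is fixed. With free split points the partition can follow the noise, and the main task here is to bound that effect.

### 2.3 The Contributions of this Paper

Theorem 1 contains the consistency theorems of [4] and [5] and adds a rate. Theorem 2, the main result, gives lower as well as upper bounds, and identifies the leading constant when $\Lambda$ is regularly varying. I know of no earlier result of this kind for a random partition prior at a general measurable regression function.

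Several tools are borrowed. The rate in Theorem 1 is an index of resolvability in the sense of Barron and Cover [1]. Lemma 4 is a multiscale bound in the spirit of Dümbgen and Spokoiny [7]; the iterated-logarithm cost of intervals with one fixed endpoint is also exploited by Gao, Han and Zhang [9]. Identity (16) is a Bernoulli covariance identity of the kind used by Efron [8]. Section 5 adapts standard arguments from high-resolution quantization [3, 11].

## 3 A Rate for Every Regression Function

### 3.1 Notation and the Basic Tests

Let $\tilde f(x,y)=f(x)^y(1-f(x))^{1-y}$ and
$$
L_n(f)=\prod_{i\le n}\frac{\tilde f(Z_i)}{\tilde f_0(Z_i)},\qquad M_n=\int L_n\,d\pi,\qquad d\pi_n=M_n^{-1}L_n\,d\pi .
$$
Let $d(f)=\|\tilde f^{1/2}-\tilde f_0^{1/2}\|_2$ be the Hellinger distance to the truth. Then
$$
\|f-f_0\|_1\le\|f-f_0\|_2\le d(f)\le D(f)^{1/2},
$$
and the squared Hellinger distance between $\tilde f$ and $\tilde g$ is at most $2\|f-g\|_1$.

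Write $\pi^k$ for the prior with $K=k$ fixed, and $\mathbb P,\mathbb E$ for probability and expectation under $f_0$. Positive constants $c,C$ may change from line to line and may depend on $f_0,\kappa,b$, but not on $n$, which is taken large. An event holds *with high probability* (w.h.p.) if it fails with probability $O(n^{-3})$. Such events hold for all large $n$ almost surely.

I use the following theorem of Le Cam and Birgé [10, Section 7]. *If $d(g)>r$, there is a test $\phi$ with $\mathbb E\phi\le e^{-nr^2/8}$ and $\mathbb E_f(1-\phi)\le e^{-nr^2/8}$ for all $\tilde f$ within Hellinger distance $r/2$ of $\tilde g$.*

### 3.2 A Contraction Proof

The first lemma shows that the random heights already penalize large $K$.

**Lemma 1.** (a) $\pi^k(\|f-f_0\|_1\le r)\le(Cr)^{k/2}$.

(b) If $|\psi|\le1$ and $0<\gamma\le1$, then $\pi^k\big(\int\psi\,(f-\frac12)>\gamma\big)\le2e^{-c(\gamma)k}$.

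*Proof.* The cell lengths can be written $\lambda_j=E_j/S$, where the $E_j$ are independent standard exponentials with sum $S$. The Dirichlet integral gives
$$
\int\prod_j\lambda_j^{-1/2}\,d\pi^k=\frac{\Gamma(k)\Gamma(1/2)^k}{\Gamma(k/2)}\le(Ck)^{k/2}.\tag{1}
$$
Let $s_j$ be the heights and $u_j$ the cell averages of $f_0$. Then $\|f-f_0\|_1\ge\sum\lambda_j|s_j-u_j|$, and
$$
\int_0^1e^{-t\lambda|s-u|}\,ds\le\min\{1,2/(t\lambda)\}\le(2/(t\lambda))^{1/2}.
$$
Markov's inequality with $t=k/r$ and (1) prove (a).

For (b), the event $S<k/2$ has probability at most $e^{-ck}$. Off this event, the mean of $\exp(\theta k\int\psi(f-\frac12))$ over the heights is at most $\prod\cosh(\theta E_j)$, whose mean is $(1-\theta^2)^{-k}$. Apply Markov's inequality with $\theta=\gamma/2$. ∎

The second lemma takes the place of a sieve condition on $\kappa$.

**Lemma 2.** Suppose that
$$
f_0\text{ is not a.e. equal to }\tfrac12,\quad\text{or}\quad\kappa([k,\infty))\le Ce^{-ck}\text{ for all }k.\tag{2}
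$$
Then, for $nr^2\ge1$,
$$
\mathbb P\Big(\int_{d>r}L_n\,d\pi>e^{-cnr^2}\Big)\le Ce^{-cnr^2}.
$$

*Proof.* Since $d\le\sqrt2$, assume $r<\sqrt2$. It suffices to find a test $\phi$ with
$$
\mathbb E\phi+\int_{r<d\le2r}\mathbb E_f(1-\phi)\,\pi(df)\le Ce^{-cnr^2}.\tag{3}
$$
Indeed, one then takes the maximum of the tests for $r,2r,4r,\dots$, uses $\mathbb E[(1-\phi)L_n(f)]\le\mathbb E_f(1-\phi)$, and applies Markov's inequality.

Round heights to multiples of $\epsilon$ and split points to multiples of $\epsilon/k$. The split points are unordered, so this covers the functions with at most $k$ pieces by $(C/\epsilon)^{2k}$ balls of $L^1$ radius $2\epsilon$. Take $\epsilon=r^2/64$. The part of the shell $\{r<d\le2r\}$ with $K\le k$ is then covered by $e^{Ck\log(2/r)}$ Hellinger balls of radius $r/2$ centered in the shell. Put $k_r=c_1nr^2/\log(2/r)$ with $c_1$ small. The maximum of the basic tests for these balls handles $K\le k_r$.

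It remains to treat $K>k_r$. If $r$ is below a small constant $r_0$, Lemma 1(a) bounds the prior mass of this part of the shell by $(r/2)^{k_r/4}=e^{-c_1nr^2/4}$.

If $r\ge r_0$, then $k_r\ge cn$, and an exponential tail gives prior mass at most $Ce^{-cn}$. In the other case of (2), let $\psi=\operatorname{sign}(f_0-\frac12)$ and $\gamma=\|f_0-\frac12\|_1>0$. Reject also when $\sum\psi(X_i)(Y_i-\frac12)<3n\gamma/4$. By Hoeffding's inequality this test has errors at most $e^{-cn}$ against every $f$ with $\int\psi(f-\frac12)\le\gamma/2$. By Lemma 1(b), the remaining $f$ with $K>k_r$ have prior mass at most $2e^{-cn}$. This proves (3). ∎

Let $A_k$ be the infimum of $\chi(g)=\int(f_0-g)^2/(g(1-g))$ over step functions $g$ with at most $k$ pieces and values in $(0,1)$. Put
$$
R_n=\min_{k\le n}\big\{nA_k+k\log n+\log(1/\kappa(k))\big\}.
$$

**Theorem 1.** For every measurable $f_0$, $R_n=o(n)$ and $\Lambda(n)\le CR_n$. Under (2),
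$$
\pi_n\big(d(f)^2>CR_n/n\big)\to0\quad\text{almost surely.}
$$

*Proof.* Take a step function within $\delta$ of $f_0$ in $L^2$ and clip it to $[\delta,1-\delta]$. The result has $\chi\le8\delta$. So $A_k\to0$, and $R_n=o(n)$ because $\kappa$ has infinite support.

Let $k$ attain $R_n$, and choose $g$ with $\chi(g)\le A_k+1/n\le2$. Let $G$ be the set of $f$ with $K=k$, with split points within $n^{-3}$ of those of $g$, and with heights within $1/n$ of those of $(1-4/n)g+2/n$. Then $\pi(G)\ge\kappa(k)n^{-4k}$.

Each $f\in G$ has $\tilde f\ge1/n$ everywhere, and $\tilde f\ge(1-4/n)\tilde g$ for $x$ outside a set of measure $n^{-2}$. Since $1+\chi(f)=\int\tilde f_0^2/\tilde f$, it follows that $D(f)\le\chi(f)\le A_k+C/n$. Hence $\Lambda(n)\le CR_n$. By Jensen's inequality,
$$
\mathbb E[\pi(G)/M_n]\le\sup_{f\in G}\mathbb E[1/L_n(f)]\le e^{nA_k+C},
$$
so $M_n\ge e^{-CR_n}$ w.h.p. Apply Lemma 2 with $nr^2$ a large multiple of $R_n\ge\log n$. ∎

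## 4 The Exact Error

From now on $b\le f_0\le1-b$ for some $b>0$, and $f_0$ is not a.e. equal to a step function. The plan is to compare the posterior with the *noiseless posterior*
$$
\bar\pi_n(df)=e^{\Lambda(n)-nD(f)}\,\pi(df).
$$

### 4.1 Notation and Localization

Write $\Lambda=\Lambda(n)$. Theorem 1 gives $\Lambda=o(n)$. Also $\Lambda/\log n\to\infty$. To see this, fix $k$. The functions with at most $k$ pieces form a compact subset of $L^1$ that omits $f_0$. So Lemma 1(a) with $r=n^{-1/4}$ gives $e^{-\Lambda}\le e^{-\sqrt n}+(Cn^{-1/4})^{k/2}$ for large $n$.

Set
$$
\ell=\log(n/\Lambda),\qquad m=\Lambda/\ell,\qquad\tau=\ell^{2/3},\qquad\zeta=(\Lambda/\tau)\log\ell+\log n .
$$
Then $\ell$ and $m$ tend to infinity, $\zeta=o(\Lambda)$, and $\tau m\le\sqrt{\Lambda\zeta}$.

Let $P$ denote the partition underlying $f$, so that $|P|=K$. Let $u_I$ be the average of $f_0$ on an interval $I$, and let $f_P$ equal $u_I$ on each $I\in P$. Define
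$$
W(I)=\int_0^1\prod_{X_i\in I}\frac{s^{Y_i}(1-s)^{1-Y_i}}{\tilde f_0(Z_i)}\,ds,\qquad
\bar W_t(I)=\int_0^1e^{-t\int_I\mathrm{kl}(f_0,s)}\,ds,\qquad\bar W=\bar W_n .
$$
Relative to its prior law, $P$ has density $M_n^{-1}\prod_{I\in P}W(I)$ under $\pi_n$, and density $e^{\Lambda}\prod_{I\in P}\bar W(I)$ under $\bar\pi_n$.

Since $\int_I\mathrm{kl}(f_0,s)=\int_I\mathrm{kl}(f_0,u_I)+|I|\,\mathrm{kl}(u_I,s)$,
$$
c\le\frac{\bar W_t(I)}{(1+t|I|)^{-1/2}\exp\big(-t\int_I\mathrm{kl}(f_0,u_I)\big)}\le C.\tag{4}
$$
The upper bound uses $\mathrm{kl}(u_I,s)\ge2(u_I-s)^2$. The lower bound needs only the range $s\in[b/2,1-b/2]$, on which $\mathrm{kl}(u_I,s)\le C(u_I-s)^2$.

The next lemma confines both measures to partitions of moderate size and error.

**Lemma 3.** For a suitable $C_1$, let $\mathcal P=\{P:|P|\le C_1m,\ n\|f_P-f_0\|_2^2\le C_1\Lambda\}$. Then $\bar\pi_n(\mathcal P^c)\le2e^{-2\Lambda}$, and w.h.p.
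$$
\int_{\mathcal P^c}L_n\,d\pi\le2e^{-3\Lambda},\qquad M_n\ge e^{-\Lambda-C\sqrt{\Lambda\zeta}}.
$$

*Proof.* Take $nr^2=C_0\Lambda$ with $C_0$ large. The integral of $e^{-nD}$ over $\{d>r\}$ is at most $e^{-3\Lambda}$, and by Lemma 2 the same holds w.h.p. for $L_n$. If $d(f)\le r$, then $\|f_P-f_0\|_2\le r$. For large $C_1$, Lemma 1(a) gives
$$
\pi(d\le r,\ K>C_1m)\le(Ce^{-\ell/2})^{C_1m/2}\le e^{-4\Lambda}.
$$
The first two claims follow, the second by Markov's inequality.

Let $G$ consist of the $f$ with $P\in\mathcal P$ and all heights in $[b/2,1-b/2]$. By (4), $z:=\int_Ge^{-nD}d\pi\ge e^{-\Lambda-Cm}$. Let $\mu$ be $\bar\pi_n$ conditioned on $G$. Its relative entropy with respect to $\pi$ is nonnegative, so $n\int D\,d\mu\le-\log z\le2\Lambda$. Hence $\psi=\int\log(\tilde f/\tilde f_0)\,d\mu$ is bounded and has $\mathbb E\psi^2\le C\Lambda/n$. Jensen's and Bernstein's inequalities give, w.h.p.,
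$$
\log M_n\ge\log z+\sum_i(\psi(Z_i)-\mathbb E\psi)\ge\log z-C\sqrt{\Lambda\log n}.\qquad∎
$$

Fix a nonrandom $P^*\in\mathcal P$ and put $f^*=f_{P^*}$. By further cuts, refine $P^*$ to a *reference partition* $Q$ with $|Q|\le C\Lambda/\tau$ whose cells $J$ satisfy
$$
n\int_J(f_0-f^*)^2\le\tau,\qquad|J|\le1/m.\tag{5}
$$
Ignore the null set of partitions $P$ whose split points coincide with each other or with those of $Q$.

A cell $I\subset J$ of the common refinement $P\vee Q$ is *anchored* if it shares an endpoint with $J$, and *free* otherwise. A free cell is a cell of $P$, and every other cell of $P$ is a union of anchored cells. Let $k_J$ be the number of free cells in $J$, and put
$$
h(I)=\log^+\frac{|J|}{k_J|I|}\quad(I\subset J\text{ free}),\qquad H(P)=\sum_{I\text{ free}}h(I).
$$

### 4.2 The Noise

For an interval $I$ let $a=n|I|$. Let $N_1$ and $N_0$ count the labels 1 and 0 in $I$, and let $N=N_0+N_1$. With $\xi_i=Y_i-f_0(X_i)$, define
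$$
\Delta(I)=|N_1-au_I|+|N_0-a(1-u_I)|+\Big|\sum_{X_i\in I}\xi_i\Big|,\qquad T(I)=\frac{\Delta(I)^2}{a+\Delta(I)} .
$$
The function $x^2/(a+x)$ is convex and homogeneous in $(x,a)$, and increasing in $x$. Hence $T$ is subadditive when an interval is cut into pieces. Also
$$
\tfrac12\min(\Delta^2/a,\Delta)\le T\le\Delta\le\sqrt{aT}+T,\qquad N<a/2\ \Rightarrow\ T\ge\Delta/3\ge a/6.\tag{6}
$$
By the Cauchy–Schwarz inequality, for numbers $0\le x_I\le1$,
$$
\sum x_I\Delta(I)\le\Big(\sum n|I|x_I^2\Big)^{1/2}\Big(\sum T(I)\Big)^{1/2}+\sum T(I).\tag{7}
$$
If $n|U|\le1$, then $N(U)\le T(U)+2$. So any disjoint subintervals $R$ of such a $U$ satisfy
$$
\sum T(R)\le2N(U)+1\le2T(U)+5.\tag{8}
$$

Some estimates will be made in the *Poisson model*, where the sample size is Poisson$(n)$ and disjoint intervals carry independent data. Conditioning on the sample size multiplies probabilities by at most $C\sqrt n$. Thus a failure probability of $n^{-4}$ in that model gives a statement that holds w.h.p. In the Poisson model, Bernstein's inequality gives $\mathbb P(T(I)>t)\le6e^{-ct}$, so $\mathbb Ee^{cT(I)}\le2$ for a smaller $c$.

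The next lemma says that a partition can capture much noise only by using unusually short free cells.

**Lemma 4.** W.h.p., for every $P\in\mathcal P$ and every collection $\mathcal C$ of cells of $P\vee Q$,
$$
\sum_{I\in\mathcal C}T(I)\le C_2\zeta+C_2\sum_{I\in\mathcal C\text{ free}}\min(h(I),\ell).
$$

*Proof.* Cut $J$ into $2^p$ equal *pieces of level $p$*, for $0\le p\le p_J$, where $p_J$ is the first level with piece length at most $1/n$. Pieces of level $p_J$ are *atoms*. A union of consecutive atoms of one $J$ is a *block*. By (5), $n|J|\le\ell e^\ell$, so $p_J\le3\ell$ and $J$ contains at most $e^{4\ell}$ blocks. A block is *$p$-regular* if it is a union of at most $2\ell^2$ pieces of level $p$.

Given the vector $(k_J)$, assign to a block $U\subset J$ the weight
$$
\omega(U)=e^{-4\ell}+\ell^{-5}\sum_{p:\,U\text{ is }p\text{-regular}}\Big(k_J2^{-p}+\mathbf 1\big\{\operatorname{dist}(U,\partial J)\le2\ell^22^{-p}|J|\big\}\Big).
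$$
Counting blocks level by level gives $\sum_{U\subset J}\omega(U)\le C(1+k_J)$. In the Poisson model, a sum over all families $\mathcal F$ of disjoint blocks therefore satisfies
$$
\mathbb E\sum_{\mathcal F}\prod_{U\in\mathcal F}\omega(U)e^{cT(U)}\le\prod_U(1+2\omega(U))\le e^{C\Lambda/\tau}.
$$
There are at most $2^{|Q|+C_1m}$ vectors $(k_J)$. So w.h.p., for all of them and all $\mathcal F$,
$$
\sum_{U\in\mathcal F}T(U)\le C'\zeta+C'\sum_{U\in\mathcal F}\log^+(1/\omega(U)).
$$
Call $U$ *heavy* if $T(U)>8C'\ell$. As $\log^+(1/\omega)\le4\ell$, the heavy terms on the right can be absorbed on the left:
$$
\sum_{U\in\mathcal F}T(U)\le2C'\zeta+2C'\sum_{U\in\mathcal F\text{ not heavy}}\log^+(1/\omega(U)).\tag{9}
$$

Now build $\mathcal F$ from the cells $I\in\mathcal C$. Each $I$ consists of whole atoms and at most two *scraps*, which are proper parts of atoms.

* If $n|I|<\ell^2$, set $p=p_J$. Put into $\mathcal F$ the block of whole atoms in $I$, if there is one, and the atoms containing the scraps. All of these are $p$-regular.
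* If $n|I|\ge\ell^2$, choose $p\le p_J$ with $|I|/(2\ell^2)<2^{-p}|J|\le|I|/\ell^2$. Put into $\mathcal F$ the $p$-regular block formed by the level-$p$ pieces inside $I$. What is left of $I$ is at most two blocks and two scraps, each of length at most $|I|/\ell^2$. Put these blocks, and the atoms containing these scraps, into $\mathcal F$ only if they are heavy.

A leftover part $R$ omitted in the second case has $T(R)\le C\ell$, using (8) if it is a scrap. By (6) it has $\Delta(R)\le C\sqrt{n|I|}$. Since
$$
\frac{(x+y)^2}{a+x+y}\le\frac{2x^2}{a+x}+\frac{2y^2}{a},
$$
$T(I)$ is at most a constant plus twice the sum of $T$ over the other parts of $I$.

An atom containing a scrap lies in no single cell, so the distinct members of $\mathcal F$ are disjoint. Applying (8) once to each such atom gives
$$
\sum_{I\in\mathcal C}T(I)\le C|\mathcal C|+4\sum_{U\in\mathcal F}T(U).
$$

Each member $U$ of $\mathcal F$ that is not heavy is one of at most three $p$-regular blocks chosen for some $I$. It meets $I$, and $2^{-p}|J|\ge|I|/(2\ell^2)$. If $I$ is anchored, then $\omega(U)\ge\ell^{-5}$. If $I$ is free, then $\omega(U)\ge\max\{e^{-4\ell},k_J|I|/(2\ell^7|J|)\}$. Substitute these bounds in (9), and use $|\mathcal C|\le C\Lambda/\tau$. ∎

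### 4.3 Comparison with the Noiseless Posterior

Under $\bar\pi_n$, short free cells are rare. The proof only moves split points within cells of $Q$, which is why it needs no assumption on $\kappa$.

**Lemma 5.** $\int_{\mathcal P}e^{H/4}\,d\bar\pi_n\le e^{C\tau m}$.

*Proof.* Condition the prior on the number of split points in each $J$, and write $\langle\cdot\rangle$ for the conditional mean. The split points are then independent and uniform in their cells.

Consider a $J$ with $k=k_J\ge1$. Its relative spacings $g_0,\dots,g_{k+1}$ are uniform on the simplex, and $g_1,\dots,g_k$ belong to the free cells. Put
$$
\gamma_J=(1+n|J|/k)^{-k/2},\qquad\Psi_J=\prod_{i=1}^k\max\{1,(kg_i)^{-3/4}\}.
$$
By (5), $n\int_I\mathrm{kl}(f_0,u_I)\le C\tau$ for free $I$. So (4) gives, for products over the free cells of $J$,
$$
\prod\bar W(I)\ge e^{-C\tau k}\gamma_J,\qquad\prod e^{h(I)/4}\bar W(I)\le C^k\gamma_J\Psi_J.\tag{10}
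$$
The first bound uses the inequality of arithmetic and geometric means. The second uses $1+n|J|g\ge(1+n|J|/k)\min(1,kg)$.

Let $\Phi$ be the product of $\bar W(I)$ over the cells of $P$ that are not free. Fix all split points outside $J$. Since $\bar W(I)$ decreases as $I$ grows, $\Phi$ is a nonincreasing function of $(g_0,g_{k+1})$.

Given $t=g_0+g_{k+1}$, this pair and $(g_1,\dots,g_k)$ are independent. They are $t$ and $1-t$ times vectors whose laws do not depend on $t$. So the conditional mean of $\Phi$ is nonincreasing in $t$, and that of $\Psi_J$ is nondecreasing. Chebyshev's association inequality, applied to each $J$ in turn, yields
$$
\Big\langle\Phi\prod_J\Psi_J\Big\rangle\le\langle\Phi\rangle\prod_J\langle\Psi_J\rangle .
$$

Write $g_i=E_i/S$ as in Lemma 1. The event $S\le6k$ is independent of $(g_i)$ and has probability at least $\frac12$. On it, $\Psi_J\le\prod_{i=1}^k6\max(1,E_i^{-3/4})$. Hence $\langle\Psi_J\rangle\le C^k$.

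With (10), this gives $\langle e^{H/4}\prod_{I\in P}\bar W(I)\rangle\le e^{C\tau K}\langle\prod_{I\in P}\bar W(I)\rangle$. Sum over all counts with $K\le C_1m$. ∎

The next lemma transfers such estimates to the actual posterior.

**Lemma 6.** Let $\Psi\ge0$ be a nonrandom function of $P$, possibly depending on $n$. W.h.p.,
$$
\int_{\mathcal P}\Psi L_n\,d\pi\le e^{-\Lambda+C\sqrt{\Lambda\zeta}}\int_{\mathcal P}\Psi\,d\bar\pi_n,
$$
where $C$ does not depend on $\Psi$.

*Proof.* Call a free cell *tame* if $T(I)\le2C_2\ell$. Let $\mathcal C$ consist of all other cells of $P\vee Q$. In Lemma 4 the terms from the free cells of $\mathcal C$ can be absorbed on the left. So w.h.p., for all $P\in\mathcal P$,
$$
\sum_{I\in\mathcal C}T(I)\le2C_2\zeta.\tag{11}
$$
Tame cells will be bounded in mean, and the others pointwise.

*A pointwise bound.* For any interval $I$, with $u=u_I$, Stirling's formula gives
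$$
\int_0^1\Big(\frac su\Big)^{N_1}\Big(\frac{1-s}{1-u}\Big)^{N_0}ds\le\frac{Ce^{N\,\mathrm{kl}(N_1/N,u)}}{\sqrt{1+N}}\le\frac{Ce^{CT(I)}}{\sqrt{1+a}},
$$
where the first exponent is zero if $N=0$. For the second inequality, note that $|N_1-Nu|\le\min(\Delta,N)$. Treating $N\ge a/2$ and $N<a/2$ separately in (6) gives $(N_1-Nu)^2/N\le4T$ and $(1+a)/(1+N)\le2+6T$.

Define the centered sum
$$
G^*(I)=\sum_{X_i\in I}\log\frac{\tilde f^*(Z_i)}{\tilde f_0(Z_i)}+n\int_I\mathrm{kl}(f_0,f^*).
$$
Split $\log(\tilde f_P/\tilde f_0)$ into $\log(\tilde f_P/\tilde f^*)+\log(\tilde f^*/\tilde f_0)$ and use (4). For $I\in P$ this gives
$$
\log\frac{W(I)}{\bar W(I)}\le C+\sum_{I'\in P\vee Q,\ I'\subset I}\big(CT(I')+Cx_{I'}\Delta(I')+G^*(I')\big),\tag{12}
$$
where $x_{I'}$ is the value of $|f_P-f^*|$ on $I'$. Since $n\|f_P-f^*\|_2^2\le4C_1\Lambda$, (7) and (11) bound the sum over $\mathcal C$ of the $T$ and $\Delta$ terms by $C\sqrt{\Lambda\zeta}$.

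*Anchored cells.* Let $S_J=\sup_{I\subset J}|G^*(I)|$. In the Poisson model, $x\mapsto G^*(J\cap[0,x])$ is centered and has independent increments, bounded jumps, and variance at most $C\tau$. Doob's inequality gives $\mathbb Ee^{\theta S_J}\le Ce^{C\theta^2\tau}$ for $0<\theta\le1$. The $S_J$ are independent. Markov's inequality with $\theta=\sqrt{\zeta/\Lambda}$ shows that $\sum_JS_J\le C\sqrt{\Lambda\zeta}$ w.h.p.

Each $J$ contains at most two anchored cells. Apply (12) to the cells of $P$ that are not tame. It follows that w.h.p., for all $P\in\mathcal P$,
$$
\prod_{I\in P}\frac{W(I)}{\bar W(I)}\le e^{C\sqrt{\Lambda\zeta}}\prod_{I\text{ free}}V(I),\qquad V(I)=\frac{W(I)}{\bar W(I)}\mathbf 1\{I\text{ tame}\}+e^{G^*(I)}.\tag{13}
$$

*Free cells.* Return to sample size $n$, fix $P$, and condition on the covariates $X$. The $V(I)$ are then independent, and $\mathbb E[e^{G^*(I)}\mid X]=\exp(n\int_I\mathrm{kl}(f_0,f^*))\le e^{C\tau}$.

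The quantity $\mathbb E[W(I)\mathbf 1\{I\text{ tame}\}\mid X]$ is the probability that $I$ is tame when its labels come from a single coin with uniform bias. In that experiment $N_1$ is uniform on $\{0,\dots,N\}$. If $a$ exceeds a large multiple of $\ell$, tameness forces $N\ge a/2$ and $|N_1-au_I|\le C\sqrt{a\ell}$. So the probability is at most $C\sqrt{\ell/(1+a)}$, and for smaller $a$ this bound is trivial.

By (4) and (5), $\bar W(I)\ge e^{-C\tau}(1+a)^{-1/2}$. Hence $\mathbb E[V(I)\mid X]\le e^{C\tau}$, and $\mathbb E\prod V(I)\le e^{C\tau m}$.

Finally, apply Markov's inequality at level $n^{-3}$ to $\int_{\mathcal P}\Psi\prod_{I\text{ free}}V(I)\prod_{I\in P}\bar W(I)\,d\pi$, and use (13). ∎

Let $\Theta=C_3\sqrt{\Lambda\zeta}$ with $C_3$ large, so that $4\log n\le\Theta=o(\Lambda)$. For each given $\Psi$, Lemmas 3 and 6 show that w.h.p.
$$
\pi_n(\mathcal P^c)\le2e^{-\Lambda},\qquad\int_{\mathcal P}\Psi\,d\pi_n\le e^{\Theta}\int_{\mathcal P}\Psi\,d\bar\pi_n.\tag{14}
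$$
The last lemma of this section shows that the posterior fits only a negligible amount of noise.

**Lemma 7.** Let $\mathcal G=\{P\in\mathcal P:H(P)\le12\Theta\}$. W.h.p., $\pi_n(\mathcal G^c)\le3n^{-4}$, and every $P\in\mathcal G$ satisfies
$$
\sum_{I\in P\vee Q}T(I)\le C\Theta,\qquad n\int\|f-f_P\|_2^2\,\pi_n(df\mid P)\le C\Theta .
$$

*Proof.* The first claim follows from Lemma 5 and (14) with $\Psi=e^{H/4}$. The second follows from Lemma 4.

Given $P$, the height $s$ on $I$ is Beta$(N_1+1,N_0+1)$. So the posterior mean of $(s-u_I)^2$ is at most
$$
\min\Big\{1,\ \frac1{N+2}+\frac{(\Delta+1)^2}{(N+2)^2}\Big\}.
$$
If $N\ge a/2$, then $a$ times this is at most $C+C\min(\Delta^2/a,a)\le C(1+T)$. If $N<a/2$, it is at most $a\le6T$. Sum over $I\in P$ and use subadditivity. ∎

### 4.4 The Main Theorem

**Theorem 2.** Let $\kappa$ be any hierarchy prior with infinite support. Let $f_0$ be any measurable function with $b\le f_0\le1-b$, $b>0$, that is not a.e. equal to a step function. Fix $\epsilon>0$ and $0<v_1<1<v_2$.

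(a) Almost surely, $\log M_n\sim-\Lambda(n)$.

(b) If nonrandom sets $\mathcal A_n$ of partitions have $\bar\pi_n(\mathcal A_n)\le e^{-\epsilon\Lambda(n)}$, then $\pi_n(\mathcal A_n)\to0$ almost surely.

(c) Almost surely, with posterior probability tending to one, $n\|f-f_P\|_2^2\le\epsilon\Lambda(n)$ and
$$
\frac{\Lambda(v_2n)-\Lambda(n)}{v_2-1}-\epsilon\Lambda(n)\ \le\ nD([f])\ \le\ \frac{\Lambda(n)-\Lambda(v_1n)}{1-v_1}+\epsilon\Lambda(n).\tag{15}
$$

(d) $\mathbb E\int\|f-\hat f_n\|_2^2\,\pi_n(df)=o(\Lambda(n)/n)$, and (15) holds for $\hat f_n$ with probability tending to one.

In particular, suppose that $\Lambda(vt)/\Lambda(t)\to v^\alpha$ for all $v>0$. Then
$$
\pi_n\Big(\Big|\frac{nD([f])}{\Lambda(n)}-\alpha\Big|>\epsilon\Big)\to0\ \text{ almost surely},\qquad\frac{nD([\hat f_n])}{\Lambda(n)}\to\alpha\ \text{ in probability.}
$$

*Proof.* Part (a) follows from Lemma 3 and Lemma 6 with $\Psi=1$. Part (b) follows from (14).

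For (c), fix $v>0$. By (4), $e^{(1-v)nD(f_P)}\prod\bar W_n(I)\le e^{C_v|P|}\prod\bar W_{vn}(I)$. Therefore
$$
\int_{\mathcal P}e^{(1-v)nD(f_P)}\,d\bar\pi_n\le e^{\Lambda(n)-\Lambda(vn)+o(\Lambda)}.
$$
By (14) and Markov's inequality, w.h.p. the posterior puts mass $1-o(1)$ on the partitions in $\mathcal G$ for which
$$
(1-v)\,nD(f_P)\le\Lambda(n)-\Lambda(vn)+o(\Lambda).
$$
Taking $v=v_1$ and $v=v_2$ proves (15) for $f_P$.

By Lemma 7, $n\|f-f_P\|_2^2\le\sqrt{\Lambda\Theta}=o(\Lambda)$ with posterior probability $1-o(1)$. For any $g,g'$ with values in $[0,1]$, the formula $\partial_s\mathrm{kl}(p,s)=(s-p)/(s(1-s))$ gives
$$
|D([g])-D([g'])|\le C\|g-g'\|_2\big(\|g-f_0\|_2+\|g'-f_0\|_2\big).
$$
Since $[f_P]=f_P$ and $n\|f_P-f_0\|_2^2\le C_1\Lambda$, this proves (c).

For (d), let $\mu(x)$ and $\nu(x)$ be the posterior mean and variance of $f(x)$ when observation $i$ is left out. By Bayes' formula, $\hat f_n(X_i)$ equals $\mu+\nu/\mu$ if $Y_i=1$ and $\mu-\nu/(1-\mu)$ if $Y_i=0$, all evaluated at $X_i$. Since $\mathbb E[\xi_if^*(X_i)]=0$,
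$$
\mathbb E\sum_i\xi_i\,(\hat f_n-f^*)(X_i)=n\,\mathbb E\int_0^1\frac{f_0(1-f_0)}{\mu(1-\mu)}\,\nu\ \ge\ cn\,\mathbb E\int\|f-\hat f_{n-1}\|_2^2\,d\pi_{n-1}.\tag{16}
$$
The sum on the left is the posterior mean of $\sum_i\xi_i(f-f^*)(X_i)$, which never exceeds $n$. On the event of Lemma 7, its conditional mean given any $P\in\mathcal G$ is at most $C\sqrt{\Lambda\Theta}$, by (7) applied to $P\vee Q$. So the left side of (16) is at most $C\sqrt{\Lambda\Theta}+O(1)=o(\Lambda)$.

The function $\Lambda$ is concave with $\Lambda(0)=0$, so $\Lambda(n)\le2\Lambda(n-1)$. This proves the first claim of (d). The second follows from (c) and the bound on $|D([g])-D([g'])|$. For the final statement, let $v_1$ and $v_2$ tend to 1. ∎

**Corollary.** In Theorem 2, suppose that the $L^2$ distance from $f_0$ to the step functions with $k$ pieces is of exact order $k^{-s}$, for some $s>0$. Suppose also that $\kappa(k)\ge e^{-Ck\log k}$ for large $k$. Then almost surely
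$$
\pi_n\Big(c\Big(\frac{\log n}n\Big)^{\frac s{2s+1}}\le\|f-f_0\|_2\le d(f)\le C\Big(\frac{\log n}n\Big)^{\frac s{2s+1}}\Big)\to1 .
$$

*Proof.* Here $\Lambda\le CR_n\le Cn(\log n/n)^{2s/(2s+1)}$, and Theorem 1 gives the upper bound. In particular $\ell\ge c\log n$. Since $\mathcal P$ is not empty, $n(\Lambda/\ell)^{-2s}\le C\Lambda$. Hence $\Lambda(n)$ is of exact order $n(\log n/n)^{2s/(2s+1)}$, and $\Lambda(v_2n)\ge2\Lambda(n)$ for some fixed $v_2$ and all large $n$. Use (15) and $D([f])\le C\|f-f_0\|_2^2$. ∎

**Remark.** Clipping serves only to keep the Kullback–Leibler integrand bounded. Since $|f-[f]|\le|f-f_P|$, it moves a posterior draw by $o(\sqrt{\Lambda/n})$ in $L^2$.

## 5 Functions of Bounded Variation

Suppose now that $f_0$ has bounded variation, with a.e. derivative $f_0'$. Jumps and a singular part are allowed. Put $\sigma^2=f_0(1-f_0)$ and
$$
B=\int_0^1\big(f_0'^2/\sigma^2\big)^{1/3},\qquad B_2=\int_0^1\big(\sigma^2|f_0'|\big)^{2/3}.
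$$
One lemma on approximation is needed.

**Lemma 8.** Let $g_k$ be step functions with at most $k$ pieces and values in $[0,1]$, where $k\to\infty$ along any sequence. Then $\liminf k^2D(g_k)\ge B^3/24$. If $k^2D(g_k)\to B^3/24$, then
$$
k^2d(g_k)^2\to B^3/48,\qquad k^2\|g_k-f_0\|_2^2\to B^2B_2/12 .
$$

*Proof.* Let $e_k=g_k-f_0$ and $y_k=\min(e_k^2,k^{-1/2})$. The first step is to show that, for bounded measurable $w\ge0$,
$$
\liminf k^2\int wy_k\ge F(w):=\frac1{12}\Big(\int(wf_0'^2)^{1/3}\Big)^3.\tag{17}
$$
Add $\lceil\sqrt k\rceil$ equally spaced cuts. Let $\lambda(x)\le k^{-1/2}$ be the length of the cell containing $x$, and let $z(x)$ be the average of $wy_k$ on that cell.

Suppose that $f_0$ is differentiable at $x$ and that $x$ is a Lebesgue point of $w$. On the cell, $f_0$ is within $o(\lambda)$ of its tangent at $x$. Moving the height of $g_k$ to the nearest point between the infimum and supremum of $f_0$ on the cell can only decrease $y_k$, and it makes the truncation inactive. Hence $\liminf z(x)/\lambda(x)^2\ge w(x)f_0'(x)^2/12$. Hölder's inequality gives
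$$
\Big(\int(z/\lambda^2)^{1/3}\Big)^3\le\Big(\int z\Big)\Big(\int1/\lambda\Big)^2\le(1+o(1))\,k^2\int wy_k ,
$$
and Fatou's lemma proves (17).

Let $w_0=1/(2\sigma^2)\ge2$, so that $F(w_0)=B^3/24$. The formula for $\partial_s\mathrm{kl}$ gives, uniformly in $x$,
$$
\mathrm{kl}(f_0,g_k)\ge(1-o(1))\,w_0y_k+2(e_k^2-y_k).
$$
This proves the first claim. In the case of equality, it also shows that $k^2\int w_0y_k\to F(w_0)$ and $k^2\int(e_k^2-y_k)\to0$.

The Hellinger integrand is $(\frac12+o(1))w_0y_k+O(e_k^2-y_k)$, which gives the limit for $d$. Finally, apply (17) to $w_0+\theta$ for small $\theta$ of both signs and subtract the limit for $w_0$. This shows that $k^2\int y_k$ converges to $\frac{d}{d\theta}F(w_0+\theta)\big|_{\theta=0}=B^2B_2/12$. ∎

**Theorem 3.** Let $f_0$ have bounded variation, with $b\le f_0\le1-b$ and $B>0$.

(a) Suppose that $\log(1/\kappa(k))/(k\log k)\to\beta\in[0,\infty)$, and put $\rho_n=(4(1+\beta)\log n/n)^{1/3}$. Then $\Lambda(n)\sim nB\rho_n^2/8$. Almost surely, the following limits hold in posterior probability:
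$$
\rho_nK\to B,\qquad\frac{D([f])}{\rho_n^2}\to\frac B{24},\qquad\frac{d(f)^2}{\rho_n^2}\to\frac B{48},\qquad\frac{\|f-f_0\|_2^2}{\rho_n^2}\to\frac{B_2}{12}.
$$
The last three hold in probability for $\hat f_n$.

(b) For every $\kappa$ with infinite support and every $\epsilon>0$, there is a nonrandom sequence of sample sizes along which, almost surely,
$$
\pi_n\Big(D([f])\ge(1-\epsilon)\frac B{24}\Big(\frac{4\log n}n\Big)^{2/3}\Big)\to1 .
$$

*Proof.* Since $B>0$, $f_0$ is not a.e. a step function. Put $k_n=B/\rho_n$ and $\Lambda_0=nB\rho_n^2/24$. Then $nB^3/(24k_n^2)=\Lambda_0$ and $(1+\beta)k_n\log k_n\sim2\Lambda_0$.

*An upper bound for $\Lambda$.* Fix a small $\eta>0$, and write $o_\eta(1)$ for terms that vanish as $\eta\to0$. Choose $g\in C^1[0,1]$ with $\int|g'-f_0'|\le\eta^4$. By approximating a normalized version of $(w_0g'^2)^{1/3}$, choose a positive continuous probability density $\varphi$ with
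$$
\int\frac{w_0g'^2}{12\varphi^2}\le\frac{B^3}{24}+o_\eta(1).
$$
Let $k=\lceil k_n\rceil$. Place $k-1$ split points, one within $1/(k\log k)$ of each quantile $i/k$ of $\varphi$, and let $g_k$ be the cell averages of $g$. The function $k^2(g-g_k)^2$ is bounded, and its cell averages equal $g'^2/(12\varphi^2)+o(1)$ uniformly. Approximating $w_0$ in $L^1$ by continuous functions gives $k^2\int w_0(g-g_k)^2\to\int w_0g'^2/(12\varphi^2)$, uniformly over the placements.

The variation $V_0$ of $r=f_0-g$ is bounded uniformly in $\eta$. Let $j=\lceil\eta k\rceil$. Use $2j$ points to cut $[0,1]$ into open intervals of length at most $1/j$ on which $r$ varies by at most $V_0/j$. Let $r_j$ be the averages of $r$ on these intervals. Almost everywhere, $j|r-r_j|\le V_0$ and $\limsup j|r-r_j|\le|r'|$. Hence $\limsup j^2\|r-r_j\|_2^2\le V_0\eta^4$, and $\|r-r_j\|_2\le C\eta/k$ for large $n$.

Let these $2j$ points move by at most $n^{-2}$, which changes $r_j$ on a set of measure at most $1/n$. Let the $K=k+2j$ heights lie within $1/(k\log k)$ of those of $[g_k+r_j]$. Off the exceptional set, every such $f$ is uniformly close to $f_0$. So
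$$
nD(f)\le(1+o_\eta(1)+o(1))\Lambda_0.
$$
The first $k-1$ split points may fill their windows in any order. These functions therefore have prior mass at least
$$
\kappa(K)\,(k-1)!\,(k\log k)^{-(k-1)}\,n^{-4j}\,(k\log k)^{-K}=e^{-(2+o_\eta(1)+o(1))\Lambda_0}.
$$
Letting $\eta\to0$ gives $\Lambda\le(3+o(1))\Lambda_0$.

*A lower bound for $\Lambda$.* Now $m\le Ck_n$, so Lemma 3 gives $\bar\pi_n(K>Ck_n)\le2e^{-2\Lambda}$. Let $D_k$ be the infimum of $D$ over functions with at most $k$ pieces. By (1) and (4),
$$
\int_{K=k}e^{-nD}\,d\pi\le\kappa(k)\,e^{-nD_k}\min\{1,(Ck/n)^{k/2}\}.
$$
For $k=xk_n$ with $\frac12\le x\le C$, Lemma 8 bounds this uniformly by $\exp\{-(x^{-2}+2x-o(1))\Lambda_0\}$. For $x<\frac12$, it is at most $e^{-(4-o(1))\Lambda_0}$ because $D_k$ is nonincreasing.

The function $x^{-2}+2x$ has its unique minimum, 3, at $x=1$. Thus $\Lambda\sim3\Lambda_0$, and $\bar\pi_n(|K/k_n-1|>\epsilon)\le e^{-c(\epsilon)\Lambda}$.

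*The limits.* The monotone function $\Lambda$ is therefore regularly varying with index $\frac13$. Theorem 2 gives $K\sim k_n$, $D([f])\sim D(f_P)\sim B\rho_n^2/24$, and $\|f-f_P\|_2=o(\rho_n)$ under the posterior. Apply Lemma 8 to $f_P$. Since $b\le f_P\le1-b$, the Hellinger distance between $\tilde f_P$ and any $\tilde g$ is at most $C\|g-f_P\|_2$. So the limits pass from $f_P$ to $f$, and by Theorem 2(d) to $\hat f_n$. This proves (a).

For (b), let $\kappa'$ be the average of $\kappa$ and a geometric law. It satisfies (a) with $\beta=0$, and $\kappa\le2\kappa'$. So, for $\kappa$,
$$
\Lambda(n)\ge(1-o(1))\,\frac{nB}8\Big(\frac{4\log n}n\Big)^{2/3}.
$$
Fix $\alpha<\frac13$ and $v>1$. Then $\Lambda(vn)\ge v^\alpha\Lambda(n)$ for infinitely many $n$, since otherwise iteration would give $\Lambda(n)=O(n^\alpha)$. For $\alpha$ near $\frac13$ and $v$ near 1, the quotient $(v^\alpha-1)/(v-1)$ is near $\frac13$. Apply the left side of (15) at these $n$. ∎

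## 6 Discussion of the Results

Coram [4, Chapter 6] weighed Poisson against geometric hierarchy priors on heuristic grounds, and also proposed $\kappa(k)=1/(k(k+1))$. Theorem 3 settles this comparison to first order for the functions it covers. Poisson tails have $\beta=1$, while geometric and polynomial tails have $\beta=0$. So the Poisson prior has $2^{1/3}$ times the Hellinger and $L^2$ error of the others, and the parameter chosen within either family has no first-order effect. This confirms the suggestion in [5] about long tails, but only in the constant. By Theorem 3(b), no hierarchy prior lowers the Kullback–Leibler constant further, or removes the logarithm, at all large sample sizes.

The results have limits. Theorem 2 does not cover step functions or functions that approach 0 or 1; for these only the upper bound of Theorem 1 is proved. Its error term is $o(\Lambda(n))$, so its lower bound is informative only where $\Lambda(v_2n)/\Lambda(n)$ stays away from 1. At $f_0\equiv\frac12$, the exponential tail in (2) is sufficient, and no claim is made that it is necessary.
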